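\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ee}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\VD}{V_{\rm DRM}}
\newcommand{\tF}{\widetilde F}
\newcommand{\hP}{\widehat\Psi}

\title{Efficient Entropic Optimal Transport under Density-Ratio Shift\\ without Compact Support or Fixed Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does the efficiency gain from a density ratio model survive when the support is unbounded or the regularization shrinks? Ma, Zhuang and Liu proved that a pooled estimator of the entropic optimal transport cost is efficient for the quadratic cost on a compact set at fixed regularization. We treat Polish sample spaces, Borel costs with a square-integrable envelope, unbounded density ratios, and arbitrary sampling fractions. For continuous costs with unique Kantorovich potentials, the regularization may tend to zero at any speed. We change the estimator by forbidding transport from an observation to itself. Its error then equals the efficient linear term plus a remainder controlled by the bias of the ordinary empirical estimator. At fixed regularization it is therefore efficient whenever the ordinary estimator is efficient in the unrestricted model. For a bounded ratio, the relevant bias is that at the larger sample size, which gives efficiency in problems where the ordinary estimator misses the parametric rate. The original pooled estimator remains efficient for sub-Gaussian Euclidean marginals. In Hilbert space it can converge only logarithmically while the modified estimator is efficient.
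\end{abstract}

\section{Introduction}
A density ratio model (DRM) links two distributions by $dF_1/dF_0=r=\exp(\theta_0^\top Q)$ and leaves $F_0$ unspecified. \citet{ma2026} determine how much this link helps in estimating the entropic optimal transport (EOT) cost $\Psi_\eps(F_0,F_1)$. They compute the efficiency bound $\VD$ and show that a pooled plug-in estimator, DRM-EOT, attains it. Their proof places all transport potentials in one smooth Donsker class. It uses the quadratic cost, compact support, a continuous basis, and fixed $\eps>0$. They leave unbounded support and shrinking regularization open.

We address both questions with one comparison. Let NP-EOT be the transport cost between the two empirical marginals, and let $B_\eps(k)$ be its bias when both samples have size $k$. Let $m=n_1\le n_0$ be the actual sample sizes. We solve the pooled transport problem with the diagonal of the coupling matrix set to zero, and call its value $\hP^\circ$. Under Assumption~\ref{ass} below, which for the quadratic cost asks for fourth moments in place of compact support,
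\begin{equation}\label{eq:intro}
 \hP^\circ-\Psi_{\eps_n}=L_n+O_p\{B_{\eps_n}(k_n)\}+o_p(m^{-1/2}).
\end{equation}
Here $L_n$ is the sample average of the DRM canonical gradient. The effective size $k_n$ can always be taken of order $m$. It can be taken of order $n_0^{1-1/s}$ if $r\in L^s(F_0)$, and of order $n_0$ if $r$ is bounded.

The first choice turns every population-centered central limit theorem for NP-EOT into an efficiency theorem under the DRM. This covers the sub-Gaussian setting proposed in Appendix~I of \citet{ma2026}. The other choices go beyond what NP-EOT can do. For example, on a compact subset of $\mathbb R^d$ with $d\ge5$, a bounded ratio and unique potentials, $\hP^\circ$ is efficient for every sequence $\eps_n\to0$ once $n_0/m^{d/4}\to\infty$. This threshold is exact for the estimator, and NP-EOT can have error of order at least $m^{-2/d}$ in the same problem.

The proof of \eqref{eq:intro} uses no smoothness of the potentials. We relabel the pooled observations at random, solve NP-EOT for each relabeling, and average the optimal plans. Although EOT is not jointly convex in its marginals, the averaged plan obeys a Jensen inequality up to an error of order $1/k_n$. It also has zero diagonal, which is what allows us to exclude self-matching.

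\section{Related Work}
\paragraph{Limit theory for transport costs.}
For the quadratic cost and sub-Gaussian marginals, \citet{mena2019} prove a central limit theorem for NP-EOT around its mean. \citet{delbarrio2023} and \citet{goldfeld2024} center it at the population value. \citet{rigollet2025} obtain dimension-free rates from strong concavity of the dual, and \citet{gonzalez2023} prove limit theorems for bounded measurable costs. For unregularized costs, see \citet{delbarrio2019}, \citet{chizat2020}, \citet{hundrieser2024}, and \citet{manole2024}. These works do not use a link between the marginals. The delta method of \citet{goldfeld2024} applies to fitted marginals when they have a process limit over a class of potentials. Our theorem needs no such limit.

\paragraph{Density ratios and pooling.}
The empirical-likelihood fit is that of \citet{qin1998}. \citet{zhang2023} show that a dominant source sample yields parametric efficiency for distribution functions and quantiles. The closest work is \citet{ma2026}. The canonical gradient and the variance identity below are theirs, and we only extend their range of validity.

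\paragraph{Origins of the tools.}
Averaging over labels is a form of Rao--Blackwellization. Relabeling according to a density ratio appears in the permutation tests of \citet{bordino2025}, and \citet{han2024} compare shuffled samples with i.i.d.\ samples from a mixture. \citet{landa2021} set the diagonal to zero in Sinkhorn scaling to obtain robustness to noise. We also use the data-processing argument of \citet{eckstein2022} and the convergence of potentials proved by \citet{nutzwiesel2022}.

\section{Structured EOT Estimation on General Spaces}
\subsection{Model and transport target}
Let $\mathcal Z$ be a Polish space and $c:\mathcal Z^2\to[0,\infty)$ a Borel cost. The data are independent i.i.d.\ samples $X_1,\dots,X_{n_0}$ from $F_0$ and $Y_1,\dots,Y_{n_1}$ from $F_1$. We name the groups so that $m=n_1\le n_0$, and let $m\to\infty$. Put $n=n_0+n_1$ and $\rho_g=n_g/n$. The model is
\[
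 dF_1=r\,dF_0,\qquad r=\exp(\theta_0^\top Q),\qquad Q=(1,q^\top)^\top,
\]
with a known Borel map $q:\mathcal Z\to\mathbb R^p$. The distributions, cost and basis do not depend on $n$. Write $Gf=\int f\,dG$, $E_gf=F_gf$, and $\|f\|_G=(Gf^2)^{1/2}$. For $\eta\ge0$, let
\[
 \Psi_\eta(G_0,G_1)=\inf_{\gamma\in\Pi(G_0,G_1)}\Big\{\int c\,d\gamma+\eta\operatorname{KL}(\gamma\Vert G_0\otimes G_1)\Big\},
\]
where $\Pi$ denotes the set of couplings and the second term is dropped if $\eta=0$. The estimand is $\Psi_{\eps_n}=\Psi_{\eps_n}(F_0,F_1)$.

\begin{assumption}\label{ass}
\textup{(i)} There is a function $a\ge0$ with $c(x,y)\le a(x)+a(y)$. Both $a$ and $|Q|$ lie in $L^2(F_0+F_1)$, and $E_1(QQ^\top)$ is positive definite.

\textup{(ii)} Either $\eps_n=\eps>0$ is constant, or $\eps_n\to\eps=0$. In the second case, which includes $\eps_n\equiv0$, the cost is continuous and the Kantorovich potentials of $(F_0,F_1)$ are almost surely unique up to an additive constant.

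\textup{(iii)} If $n_0/n_1$ is unbounded, then $E_1\{(1+a^2)\ee^{\delta|Q|}\}<\infty$ for some $\delta>0$.
\end{assumption}

For the quadratic cost $c(x,y)=\|x-y\|^2/2$, take $a(x)=\|x\|^2$. Assumption~1 of \citet{ma2026} implies (i) and (iii). Here the ratio may approach zero and infinity, and at comparable sample sizes the basis needs only two moments.

\subsection{The off-diagonal estimator}
Let $Z_1,\dots,Z_n$ be the pooled sample, and let $\widehat\theta$ maximize
\begin{equation}\label{eq:lik}
 \ell_n(\theta)=\sum_{j=1}^{n_1}\theta^\top Q(Y_j)-\sum_{i=1}^n\log\{n_0+n_1\ee^{\theta^\top Q(Z_i)}\}.
\end{equation}
With $\widehat r_i=\exp\{\widehat\theta^\top Q(Z_i)\}$, the fitted probability vectors are
\begin{equation}\label{eq:weights}
 \widehat\mu_i=\frac1{n_0+n_1\widehat r_i},\qquad \widehat\nu_i=\frac{\widehat r_i}{n_0+n_1\widehat r_i}.
\end{equation}
They satisfy $\widehat\mu_i+\widehat\nu_i\le1/m$. We identify a vector $\mu$ with the measure $\sum_i\mu_i\delta_{Z_i}$. The estimator of \citet{ma2026} is $\hP^{\rm DRM}=\Psi_{\eps_n}(\widehat\mu,\widehat\nu)$. We use $\hP^\circ=\Psi^\circ(\widehat\mu,\widehat\nu)$, where
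\begin{equation}\label{eq:off}
 \Psi^\circ(\mu,\nu)=\min_\gamma\Big\{\sum_{i,j}\gamma_{ij}c(Z_i,Z_j)+\eps_n\sum_{i,j}\gamma_{ij}\log\frac{\gamma_{ij}}{\mu_i\nu_j}\Big\}.
\end{equation}
The minimum runs over nonnegative $n\times n$ matrices with row sums $\mu$, column sums $\nu$, and $\gamma_{ii}=0$ for all $i$. The constraint concerns indices, so two observations with equal values may still be matched. If \eqref{eq:lik} has no maximizer, we return NP-EOT.

\begin{center}
\fbox{\begin{minipage}{.92\linewidth}
\textbf{Algorithm 1: Off-diagonal DRM-EOT}\\[2pt]
1. Maximize \eqref{eq:lik} and form the weights \eqref{eq:weights}.\\
2. Form the matrix $\exp\{-c(Z_i,Z_j)/\eps_n\}$ and set its diagonal to zero.\\
3. Scale it to the marginals $(\widehat\mu,\widehat\nu)$ by Sinkhorn iteration and return the objective in \eqref{eq:off}.\\
If $\eps_n=0$, replace steps 2 and 3 by the linear program \eqref{eq:off}.
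\end{minipage}}
\end{center}

\section{Efficiency Geometry without Compactness}
Let $\phi_0,\phi_1$ be the potentials of $\Psi_\eps(F_0,F_1)$ at the limiting regularization, centered under $F_0,F_1$. They are square integrable (Appendix~\ref{app:A}). Following \citet{ma2026}, put $\omega=\rho_0+\rho_1r$ and
\[
 \zeta=\phi_1-\frac{\rho_1}{\rho_0}\phi_0,\qquad b^\star=\{E_1(QQ^\top/\omega)\}^{-1}E_1(Q\zeta/\omega),\qquad e=\zeta-b^{\star\top}Q,
\]
\[
 \chi_0=\frac{\phi_0}{\rho_0}+\frac{re}\omega,\qquad \chi_1=\frac{\phi_1}{\rho_1}-\frac{\rho_0}{\rho_1}\frac e\omega,\qquad
 L_n=\frac1n\Big\{\sum_i\chi_0(X_i)+\sum_j\chi_1(Y_j)\Big\}.
\]
Let $\VD=\sum_g\rho_gE_g\chi_g^2$ and $V_{\rm NP}=\sum_gE_g\phi_g^2/\rho_g$. A \emph{submodel} is a path that is differentiable in quadratic mean and along which $a$ has bounded second moments.

\begin{theorem}[The bound on general spaces]\label{th:bound}
Under Assumption~\ref{ass},
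\[
 \VD=V_{\rm NP}-\frac{\rho_0}{\rho_1}E_1(e^2/\omega).
\]
If the fractions have positive limits, then $(\chi_0,\chi_1)$, evaluated at these limits, is the canonical gradient in the DRM. If $\rho_1\to0$, then $\rho_1\VD$ converges to the squared norm of the $L^2(F_1)$ projection of $\phi_1$ onto the span of $Q$. This limit is the bound for the $\sqrt m$-scaled error when $F_0$ is known.
\end{theorem}

Appendix~\ref{app:B} gives the proof.

\section{Attainment, Target Scarcity, and Self-Matching}
\subsection{Attainment and inference}
Let $P_{0k},P_{1k}$ be independent empirical measures of $k$ observations from $F_0,F_1$, and define
\[
 B_\eta(k)=E\,\Psi_\eta(P_{0k},P_{1k})-\Psi_\eta(F_0,F_1).
\]
This bias is nonnegative and nonincreasing in $k$. Call integers $k_n\ge\lfloor m/4\rfloor$ \emph{effective sizes} if
\begin{equation}\label{eq:eff}
 k_n\,(F_0+F_1)(A_n)\to0,\qquad A_n=\{n_0+n_1r<4k_n(1+r)\}.
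\end{equation}
They enter only the analysis. There are three useful choices, each understood to be raised to $\lfloor m/4\rfloor$ if it is smaller:
\begin{equation}\label{eq:choices}
 \lfloor m/4\rfloor\ \text{ always},\qquad
 \lfloor n_0^{1-1/s}\rfloor\ \text{ if }E_0r^s<\infty,\ s>1,\qquad
 \Big\lfloor\frac{n_0}{4+4\|r\|_\infty}\Big\rfloor\ \text{ if $r$ is bounded}.
\end{equation}
For the first and third, $A_n$ is a null set. For the second, $A_n\subset\{r>n_0^{1/s}/8\}$ for large $n$, so the left side of \eqref{eq:eff} is at most $2\cdot8^{s-1}E_0(r^s;\,r>n_0^{1/s}/8)\to0$.

\begin{theorem}[Efficient pooled estimation]\label{th:main}
Under Assumption~\ref{ass}, for any effective sizes $k_n$,
\begin{equation}\label{eq:main}
 \hP^\circ-\Psi_{\eps_n}=L_n+O_p\{B_{\eps_n}(k_n)\}+o_p(m^{-1/2}).
\end{equation}
Suppose in addition that $\rho_1$ converges, possibly to zero, and that
\begin{equation}\label{eq:cond}
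 \sqrt m\,B_{\eps_n}(k_n)\to0.
\end{equation}
Then $\hP^\circ$ is regular and semiparametrically efficient, and
$\sqrt m(\hP^\circ-\Psi_{\eps_n})\Rightarrow N(0,\lim\rho_1\VD)$.
\end{theorem}

The proof has three parts. Appendix~\ref{app:C} shows that the bias of NP-EOT controls its whole linearization error. Appendix~\ref{app:D} transfers this bound to the pooled problem at the true ratio. Appendix~\ref{app:E} accounts for the fitted tilt.

Intervals follow by the block method of \citet{ibragimov2010}. Fix an integer $J\ge2$ that divides $n_0$ and $n_1$. Split each sample into $J$ equal blocks, compute the estimator on each of the $J$ pairs of blocks at the same $\eps_n$, and let $S^2$ be the sample variance of these values.

\begin{theorem}[Feasible inference]\label{th:inf}
Under Assumption~\ref{ass}, let $k_n$ be effective sizes with $\sqrt m\,B_{\eps_n}(\lfloor k_n/J\rfloor)\to0$, and suppose that $\liminf\rho_1\VD>0$. Then $\sqrt J(\hP^\circ-\Psi_{\eps_n})/S$ converges in law to Student's distribution with $J-1$ degrees of freedom.
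\end{theorem}

\subsection{Unbounded support, shrinking regularization, and scarce targets}
\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, the bias conditions of Theorems~\ref{th:main} and~\ref{th:inf} hold for suitable effective sizes in each of the following cases.
\begin{enumerate}
\item[(a)] The regularization is constant, and $\sqrt k\{\Psi_\eps(P_{0k},P_{1k})-\Psi_\eps\}$ has a centered normal limit.
\item[(b)] The cost is quadratic on $\mathbb R^d$, $\eps>0$, and $(F_0+F_1)\ee^{\delta\|x\|^2}<\infty$ for some $\delta>0$.
\item[(c)] The cost is bounded and $\eps_n\log m\to\infty$.
\item[(d)] The cost is quadratic, the support is a compact subset of $\mathbb R^d$, and $\eps_n\to0$ at any speed. If $d\ge4$, assume also that $r$ is bounded, with $m=o(n_0/\log^2n_0)$ for $d=4$ and $m=o(n_0^{4/d})$ for $d\ge5$.
\item[(e)] The cost is quadratic on $\mathbb R^d$, $E_0r^s<\infty$ for some $s>1$, and $m=o(n_0^{2(1-1/s)/\max(d,5)})$.
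\end{enumerate}
In case \textup{(b)}, if $\log n=O(\log m)$, then $\hP^{\rm DRM}-\hP^\circ=o_p(m^{-1/2})$. The original estimator is then efficient as well.
\end{corollary}

The last assertion contains Theorem~2 of \citet{ma2026}. It includes Gaussian families with $q$ consisting of linear and quadratic monomials. Case (e) needs no tail condition on the marginals beyond Assumption~\ref{ass}. The next result shows that the bias term in \eqref{eq:main} cannot be reduced in general, and that pooling can improve the rate.

\begin{proposition}[Exact threshold]\label{pr:sharp}
Let $d\ge5$, let $F_0$ be uniform on $[0,1]^d$, and let $r\propto\ee^{x_1}$ and $q(x)=x_1$. Take the quadratic cost and $\eps_n\equiv0$. Then $\hP^\circ-\Psi_0=L_n+o_p(m^{-1/2})$ if and only if $n_0/m^{d/4}\to\infty$. For every choice of $n_0\ge m$ and all large $m$, the error of NP-EOT exceeds a constant multiple of $m^{-2/d}$ with probability at least $1/2$.
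\end{proposition}

\subsection{Why the diagonal must be removed}
The two fitted marginals have the same atoms. A remote observation can therefore be sent to itself at zero cost, for an entropy charge of order $\log n$ per unit mass. Independent samples offer no such shortcut.

\begin{proposition}[Failure of the unmodified estimator]\label{pr:fail}
For the quadratic cost on $\ell^2$, with $\eps=1$ and $n_0=n_1$, there is a model satisfying Assumption~\ref{ass} with $B_1(k)\le k^{-1+o(1)}$ in which
\[
 \hP^{\rm DRM}-\Psi_1\le-c_0(\log n)^{-4}
\]
with probability tending to one, for some $c_0>0$.
\end{proposition}

In this model NP-EOT and $\hP^\circ$ attain their respective bounds. Thus Theorem~\ref{th:main} is false for $\hP^{\rm DRM}$. Appendix~\ref{app:F} proves the corollary and both propositions.

\section{Discussion and Limitations}
Once self-matching is excluded, pooling requires no more regularity of the transport problem than NP-EOT does. With a scarce target sample it can require much less, because the source observations also resolve the geometry of the target.

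The basis has fixed dimension and is correctly specified. Condition \eqref{eq:cond} is sufficient, and we do not claim that it is necessary in every model. Proposition~\ref{pr:sharp} concerns two particular estimators and is not a minimax bound. When $\rho_1\VD\to0$, Theorem~\ref{th:main} gives a degenerate limit, and we have not extended the second-order expansion that \citet{ma2026} obtain in that regime. We have not extended their analytic variance estimator or bootstrap either. Theorem~\ref{th:inf} supplies intervals in their place.

\begin{thebibliography}{99}\small
\bibitem[Bordino and Berrett(2025)]{bordino2025} A.~Bordino and T.~B. Berrett. Density ratio permutation tests with connections to distributional shifts and conditional two-sample testing. Preprint, 2025.
\bibitem[Bronshtein(1976)]{bronshtein1976} E.~M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 17, 1976.
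\bibitem[Chizat et~al.(2020)]{chizat2020} L.~Chizat, P.~Roussillon, F.~L\'eger, F.-X. Vialard, and G.~Peyr\'e. Faster Wasserstein distance estimation with the Sinkhorn divergence. \emph{NeurIPS}, 2020.
\bibitem[Cover and Thomas(2006)]{cover2006} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.
\bibitem[del Barrio and Loubes(2019)]{delbarrio2019} E.~del Barrio and J.-M. Loubes. Central limit theorems for empirical transportation cost in general dimension. \emph{Ann. Probab.}, 47, 2019.
\bibitem[del Barrio et~al.(2023)]{delbarrio2023} E.~del Barrio, A.~Gonz\'alez-Sanz, J.-M. Loubes, and J.~Niles-Weed. An improved central limit theorem and fast convergence rates for entropic transportation costs. \emph{SIAM J. Math. Data Sci.}, 5, 2023.
\bibitem[Eckstein and Nutz(2022)]{eckstein2022} S.~Eckstein and M.~Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. \emph{SIAM J. Math. Anal.}, 54, 2022.
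\bibitem[Fournier and Guillin(2015)]{fournier2015} N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 162, 2015.
\bibitem[Goldfeld et~al.(2024)]{goldfeld2024} Z.~Goldfeld, K.~Kato, G.~Rioux, and R.~Sadhu. Statistical inference with regularized optimal transport. \emph{Inf. Inference}, 13, 2024.
\bibitem[Gonz\'alez-Sanz and Hundrieser(2023)]{gonzalez2023} A.~Gonz\'alez-Sanz and S.~Hundrieser. Weak limits for empirical entropic optimal transport: beyond smooth costs. arXiv:2305.09745, 2023.
\bibitem[Han and Niles-Weed(2024)]{han2024} Y.~Han and J.~Niles-Weed. Approximate independence of permutation mixtures. Preprint, 2024.
\bibitem[Hundrieser et~al.(2024)]{hundrieser2024} S.~Hundrieser, M.~Klatt, A.~Munk, and T.~Staudt. A unifying approach to distributional limits for empirical optimal transport. \emph{Bernoulli}, 30, 2024.
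\bibitem[Ibragimov and M\"uller(2010)]{ibragimov2010} R.~Ibragimov and U.~K. M\"uller. $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.}, 28, 2010.
\bibitem[Landa et~al.(2021)]{landa2021} B.~Landa, R.~R. Coifman, and Y.~Kluger. Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. \emph{SIAM J. Math. Data Sci.}, 3, 2021.
\bibitem[Ma et~al.(2026)]{ma2026} Y.~Ma, W.~Zhuang, and H.~Liu. Semiparametric efficiency for entropic optimal transport under structured distribution shift. arXiv:2611.27261, 2026.
\bibitem[Manole and Niles-Weed(2024)]{manole2024} T.~Manole and J.~Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. \emph{Ann. Appl. Probab.}, 34, 2024.
\bibitem[Mena and Niles-Weed(2019)]{mena2019} G.~Mena and J.~Niles-Weed. Statistical bounds for entropic optimal transport: sample complexity and the central limit theorem. \emph{NeurIPS}, 2019.
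\bibitem[Nutz(2022)]{nutz2022} M.~Nutz. \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University, 2022.
\bibitem[Nutz and Wiesel(2022)]{nutzwiesel2022} M.~Nutz and J.~Wiesel. Entropic optimal transport: convergence of potentials. \emph{Probab. Theory Related Fields}, 184, 2022.
\bibitem[Qin(1998)]{qin1998} J.~Qin. Inferences for case-control and semiparametric two-sample density ratio models. \emph{Biometrika}, 85, 1998.
\bibitem[Rigollet and Stromme(2025)]{rigollet2025} P.~Rigollet and A.~J. Stromme. On the sample complexity of entropic optimal transport. \emph{Ann. Statist.}, 53, 2025.
\bibitem[Villani(2009)]{villani2009} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem[Zhang and Chen(2023)]{zhang2023} A.~G. Zhang and J.~Chen. Optimal estimation under a semiparametric density ratio model. Preprint, 2023.
\end{thebibliography}

\appendix
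\numberwithin{equation}{section}
\section*{Appendices}
Assumption~\ref{ass} is in force throughout. Constants $C$ do not depend on the sample sizes, or on $\eta$ in a bounded range. We write $(f\oplus f')(x,y)=f(x)+f'(y)$.

\section{Transport preliminaries}\label{app:A}
Here and in Appendix~\ref{app:C}, $(G_0,G_1)$ is any pair with $a\in L^2(G_0+G_1)$. The value $\eta=0$ is used only when $c$ is continuous.

\subsection{Potentials}
We use three known facts.
\begin{enumerate}
\item For $\eta>0$, $\Psi_\eta(G_0,G_1)$ is the maximum over integrable $(f,f')$ of
\begin{equation}\label{eq:dual}
 G_0f+G_1f'-\eta\{(G_0\otimes G_1)\ee^{(f\oplus f'-c)/\eta}-1\}.
\end{equation}
The maximizer $(u,v)$ is unique up to a constant, and $\kappa=\ee^{(u\oplus v-c)/\eta}$ is the density of the optimal plan with respect to $G_0\otimes G_1$ \citep[Section~4]{nutz2022}.
\item For $\eta=0$, the value is the maximum of $G_0f+G_1f'$ subject to $f\oplus f'\le c$, where the functions may equal $-\infty$ on null sets \citep[Theorem~5.10]{villani2009}. Maximizers are the Kantorovich potentials.
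\item Normalize potentials by $G_0u=G_1v$. For continuous $c$, every sequence $\eta\to0$ has a subsequence along which the potentials converge in $L^1$ to Kantorovich potentials \citep[Theorem~1.1]{nutzwiesel2022}. In particular, $\Psi_\eta\to\Psi_0$.
\end{enumerate}
Let $\bar a(x)$ be the conditional mean of $a(Y)$ given $X=x$ under an optimal plan. With the normalization in fact 3, almost surely
\begin{equation}\label{eq:env}
 -\bar a-G_0a\le u\le a+G_1a,
\end{equation}
and likewise for $v$. For the upper bound, Jensen's inequality gives $u(x)\le G_1c(x,\cdot)-G_1v$, and $G_1v\ge0$. For the lower bound, average $u\oplus v=c+\eta\log\kappa$ under the optimal plan given $X=x$. The right side has nonnegative mean, and $v\le a+G_0a$. The same argument applies to $\eta=0$ with the logarithm omitted.

By \eqref{eq:env}, the squares of the potentials are uniformly integrable as $\eta$ varies. Hence the centered potentials of $(F_0,F_1)$ at regularization $\eps_n$ converge to $\phi_0,\phi_1$ in $L^2$.

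Call $(f,f')$ \emph{feasible} if $G_1\ee^{(f(x)+f'-c(x,\cdot))/\eta}\le1$ for all $x$, or if $f\oplus f'\le c$ when $\eta=0$. Potentials have feasible versions. A feasible pair satisfies $G_0'f+G_1f'\le\Psi_\eta(G_0',G_1)$ for every first marginal $G_0'$ that integrates $f$. Finally, $\Psi_\eta$ is convex in each marginal separately, because KL is jointly convex.

\subsection{The pathwise derivative}
Let $\mathrm h(G,G')^2=\int(\sqrt{dG}-\sqrt{dG'})^2$. The first two parts of the next lemma also hold with the marginals exchanged.

\begin{lemma}\label{le:pop}
\textup{(a)} $\Psi_\eta(G_0',G_1)-\Psi_\eta(G_0,G_1)\le2\,\mathrm h(G_0,G_0')(\|a\|_{G_0'}+\|a\|_{G_1})$.

\textup{(b)} For bounded $h$ with $E_0h=0$, the map $\delta\mapsto\Psi_\eps((1+\delta h)F_0,F_1)$ has derivative $E_0(\phi_0h)$ at zero.

\textup{(c)} For submodels $F_{g,t}$ with scores $s_g$, and nonzero $t_n\to0$,
\[
 t_n^{-1}\{\Psi_{\eps_n}(F_{0,t_n},F_{1,t_n})-\Psi_{\eps_n}\}\to E_0(\phi_0s_0)+E_1(\phi_1s_1).
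\]
\end{lemma}
\begin{proof}
(a) Let $(X,Y)$ follow an optimal plan. Draw $X'\sim G_0'$ from $X$ by a maximal coupling, conditionally independently of $Y$. By data processing the KL term does not increase. The cost increases by at most
\[
 E[\{a(X')+a(Y)\}1\{X'\ne X\}]=(G_0'-G_0)_+a+(G_0-G_0')_+\bar a.
\]
Now use $(G-G')_+f\le2\,\mathrm h(G,G')\|f\|_G$ and $\|\bar a\|_{G_0}\le\|a\|_{G_1}$.

(b) Let $(u_\delta,v_\delta)$ be normalized potentials of the perturbed pair. Feasibility gives
\[
 \delta E_0(\phi_0h)\le\Psi_\eps((1+\delta h)F_0,F_1)-\Psi_\eps\le\delta E_0(u_\delta h).
\]
By \eqref{eq:env}, these potentials are bounded in $L^2(F_0)\times L^2(F_1)$. Thus $E_0u_\delta+E_1v_\delta\to\Psi_\eps$. Pairs with a feasible version form a convex set. It is closed, by passage to almost surely convergent subsequences and Fatou's lemma, and so it is weakly closed. Every weak limit point of $(u_\delta,v_\delta)$ is therefore a maximizer for $(F_0,F_1)$. Uniqueness gives $E_0(u_\delta h)\to E_0(\phi_0h)$.

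(c) For bounded centered $h_g$, the distance $\mathrm h(F_{g,t},(1+th_g)F_g)$ equals $|t|\,\|s_g-h_g\|_{F_g}/2+o(t)$. By (a), it suffices to treat these linear paths. Change one marginal at a time. By convexity, the difference quotient with step $t_n$ lies between those with fixed steps $-\delta$ and $\delta$. By (a) and fact 3, the latter converge to the quotients of the map in (b). Let $\delta\to0$.
\end{proof}

\section{Proof of the efficiency bound}\label{app:B}
Put $H=\rho_0F_0+\rho_1F_1$ and $\pi=\rho_1r/\omega$. The pooled measures at the true ratio are
\[
 \tF_0=\frac1{n_0}\sum_i\{1-\pi(Z_i)\}\delta_{Z_i},\qquad \tF_1=\frac1m\sum_i\pi(Z_i)\delta_{Z_i}.
\]
Since $n(1-\pi)H=n_0F_0$ and $n\pi H=mF_1$,
\begin{equation}\label{eq:mom}
 E\tF_gf=E_gf,\qquad \Var(\tF_0f)\le E_0f^2/n_0,\qquad \Var(\tF_1f)\le E_1(\pi f^2)/m.
\end{equation}
By truncation, $\tF_gf_n-E_gf_n\to_p0$ whenever the $f_n$ have a common $F_g$-integrable envelope. Let
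\[
 U=\frac1m\sum_jQ(Y_j)-\tF_1Q,\qquad \mathcal I=E_1\{(1-\pi)QQ^\top\}.
\]
Because $n_1\le n_0$, we have $\mathcal I\succeq E_1\{QQ^\top/(1+r)\}\succ0$. The definition of $b^\star$ reads
\begin{equation}\label{eq:b}
 \mathcal Ib^\star=E_1\{(1-\pi)Q\phi_1\}-E_0(\pi Q\phi_0),
\end{equation}
so $b^\star$ is bounded. With $h^\star=(\phi_0+r\phi_1)/\omega\in L^2(H)$, substitution gives
\begin{equation}\label{eq:L}
 \chi_g=h^\star+(g-\pi)b^{\star\top}Q/\rho_1,\qquad L_n=\tF_0\phi_0+\tF_1\phi_1+b^{\star\top}U.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:bound}]
Fix positive fractions and give score pairs the inner product $\sum_g\rho_gE_g(s_gs_g')$. By Lemma~\ref{le:pop}(c), $(\phi_0/\rho_0,\phi_1/\rho_1)$ is a gradient. The normal equations $E_1(Qe/\omega)=0$ show that $\chi_g$ is centered under $F_g$.

For bounded $h$ with $Hh=0$ and a vector $b$, let $Z\sim(1+th)H$, and give $Z$ a binary label with log odds $\operatorname{logit}\pi(Z)+tb^\top Q(Z)$. This logistic model is differentiable in quadratic mean because $Q\in L^2(H)$. The laws of $Z$ given the label satisfy the DRM and are at most $CH$. They form a submodel whose scores are the centered versions of $h+(g-\pi)b^\top Q$. By \eqref{eq:L}, $(\chi_0,\chi_1)$ lies in the closure of these scores.

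Along any DRM submodel, $(\theta_t-\theta_0)^\top Q/t\to s_1-s_0$ in probability, so $s_1-s_0$ lies in the span of $Q$. The inner product of $(\phi_g/\rho_g-\chi_g)_g$ with $(s_0,s_1)$ is $\rho_0E_1\{e(s_1-s_0)/\omega\}=0$. Hence $(\chi_0,\chi_1)$ is the projection of a gradient onto the tangent space. The removed component has squared norm $(\rho_0/\rho_1)E_1(e^2/\omega)$, which gives the identity.

Now let $\rho_1\to0$. Then $\pi\to0$ pointwise, and \eqref{eq:b} gives $b^\star\to\{E_1(QQ^\top)\}^{-1}E_1(Q\phi_1)$. By \eqref{eq:mom}, the terms of $L_n$ involving $\tF_0$ or $\tF_1$ have variance $o(1/m)$. Thus $\rho_1\VD=m\Var L_n$ has the stated limit. When $F_0$ is known, Assumption~\ref{ass}(iii) makes the exponential tilts of $F_1$ submodels. Their scores are the centered elements of the span of $Q$, so Lemma~\ref{le:pop}(c) identifies the limit as the information bound.
\end{proof}

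\section{Bias and linearization error of NP-EOT}\label{app:C}
Let $P_0,P_1$ be independent empirical measures of sizes $k_0,k_1$ from $G_0,G_1$. In this appendix $B_\eta$ refers to the pair $(G_0,G_1)$, whose potentials are $(u,v)$. Define
\[
 R=\Psi_\eta(P_0,P_1)-P_0u-P_1v,\qquad W=(P_0\otimes P_1)\kappa,
\]
with $W=1$ if $\eta=0$. Weak duality gives
\begin{equation}\label{eq:gap}
 R+\eta(W-1)\ge0,\qquad EW=1.
\end{equation}
An empirical measure is the average of its leave-one-out versions. Separate convexity therefore makes $ER$ nonincreasing in $k_0$ and in $k_1$. In particular, $0\le ER\le B_\eta(k)$ when $k_0,k_1\ge k$.

\begin{lemma}[The bias controls the remainder]\label{le:np}
If $k_0,k_1\ge k\ge1$, then
\[
 E|R|+\eta E|W-1|\le C\{B_\eta(k)+\eta/k\},
\]
with a universal constant $C$.
\end{lemma}
\begin{proof}
By \eqref{eq:gap}, $E|R|\le B_\eta(k)+\eta E|W-1|$. It remains to bound the last term for $\eta>0$. Let
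\[
 \Delta=(G_0\otimes G_1)\min\{(\kappa-1)^2/k,\ |\kappa-1|\}.
\]
The kernel $\kappa-1$ has mean zero in each argument. Split it according to whether $|\kappa-1|\le k$, and center both pieces in both arguments. For the first piece, the $k_0k_1$ terms of the empirical average are uncorrelated and have second moments at most $k\Delta$. The second piece has $L^1$ norm at most $4\Delta$. Therefore
\[
 E|W-1|\le(\Delta/k)^{1/2}+4\Delta\le5\Delta+1/k.
\]
We finish by proving $\eta\Delta\le CB_\eta(k)$. Take $k_0=k_1=k$ and put $A(x)=P_1\kappa(x,\cdot)$. The pair $(u-\eta\log A,v)$ is feasible for the empirical problem. Evaluate $A$ at the first source observation $X$. Since $EA=1$,
\[
 B_\eta(k)\ge\eta E(A-1-\log A).
\]
The function $\psi(t)=\ee^{-t}-1+t$ satisfies
\[
 C^{-1}\min(t^2,|t|)\le\psi(t)\le C\{t-\log(1+t)\}\qquad(t>-1).
\]
Conditionally on $X$, the variable $A-1$ is a sum of $k$ independent copies of the centered variable $\xi=\{\kappa(X,Y)-1\}/k$. Hence
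\[
 1+E\{\psi(A-1)\mid X\}=E(\ee^{-(A-1)}\mid X)=[1+E\{\psi(\xi)\mid X\}]^k\ge1+kE\{\psi(\xi)\mid X\}.
\]
Averaging over $X$ gives $E\psi(A-1)\ge\Delta/C$, as required.
\end{proof}

\begin{lemma}[Further bounds on the bias]\label{le:bias}
\textup{(a)} If $c\le\bar c$ and $\eta>0$, then $B_\eta(k)\le\eta\,\ee^{5\bar c/\eta}/k$.

\textup{(b)} $B_{\eps_n}(k_n)\to0$ whenever $k_n\to\infty$.

\textup{(c)} For fixed $\eta$ and $k_0=k_1=k$, the variable $\sqrt k\{\Psi_\eta(P_0,P_1)-\Psi_\eta(G_0,G_1)\}$ has a centered normal limit if and only if $B_\eta(k)=o(k^{-1/2})$.
\end{lemma}
\begin{proof}
(a) This is the argument of \citet{rigollet2025}. By \eqref{eq:env} with $a=\bar c/2$, the population and empirical potentials are bounded by $\bar c$. Let $d_0\oplus d_1$ be their difference, shifted so that $P_1d_1=0$, and let $t^2=P_0d_0^2+P_1d_1^2=(P_0\otimes P_1)(d_0\oplus d_1)^2$. Put $A'(y)=P_0\kappa(\cdot,y)$ and $D^2=P_0(A-1)^2+P_1(A'-1)^2$. Taylor's formula for the empirical version of \eqref{eq:dual} gives
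\[
 R+\eta(W-1)\le Dt-\frac{\ee^{-3\bar c/\eta}}{2\eta}t^2\le\frac\eta2\ee^{3\bar c/\eta}D^2.
\]
Finally, $ED^2\le2\|\kappa\|_\infty/k\le2\ee^{2\bar c/\eta}/k$.

(b) For any marginals $\mu,\nu$, replacing $c$ by $\min(c,2T)$ changes the value by at most $\mu(a-T)_++\nu(a-T)_+$. Together with (a), this gives $B_\eta(k)\to0$ for fixed $\eta>0$. If $\eps_n\le\eta$, monotonicity in the regularization gives $B_{\eps_n}(k)\le B_\eta(k)+\Psi_\eta-\Psi_0$. Fact 3 then handles $\eps_n\to0$.

(c) Sufficiency follows from Lemma~\ref{le:np}. For necessity we use the Efron--Stein inequality, as in \citet{delbarrio2019}. Replace $X_i$ by an independent copy $X_i'$ and keep the optimal matrix. The value increases by at most $\{a(X_i')+\bar a_i\}/k$, where $\bar a_i$ is the mean of $a(Y_j)$ along row $i$. Also $\sum_i\bar a_i^2\le\sum_ja(Y_j)^2$. Treating the other sample in the same way gives $\Var\Psi_\eta(P_0,P_1)\le C/k$. A tight sequence with bounded variances is uniformly integrable, so its means converge to the mean of its limit law.
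\end{proof}

\section{Pooled transport at the true ratio}\label{app:D}
\subsection{The finite off-diagonal problem}
Call a pair of probability vectors \emph{diffuse} if all entries lie in $(0,1/8]$. Write $a_i=a(Z_i)$, $c_{ij}=c(Z_i,Z_j)$, and $\eta=\eps_n$.

\begin{lemma}\label{le:fin}
A diffuse pair $(\mu,\nu)$ has optimal dual vectors $(\bu,\bv)$ for \eqref{eq:off} with
\begin{equation}\label{eq:l2}
 \|\bu\|_\mu+\|\bv\|_\nu\le C(1+\|a\|_\mu+\|a\|_\nu).
\end{equation}
Let $(\mu',\nu')$ also be diffuse, and let $(\bu_t,\bv_t)$ be such vectors for $(\mu_t,\nu_t)=(1-t)(\mu,\nu)+t(\mu',\nu')$. Then
\begin{align}
 \Psi^\circ(\mu',\nu)-\Psi^\circ(\mu,\nu)&\ge(\mu'-\mu)\bu,\label{eq:sub}\\
 \Psi^\circ(\mu',\nu')-\Psi^\circ(\mu,\nu)&=\int_0^1\{(\mu'-\mu)\bu_t+(\nu'-\nu)\bv_t\}\,dt,\label{eq:int}\\
 |\Psi^\circ(\mu',\nu')-\Psi^\circ(\mu,\nu)|&\le C(1+\|a\|_{\mu+\nu+\mu'+\nu'})\big(\|\mu'/\mu-1\|_\mu+\|\nu'/\nu-1\|_\nu\big).\label{eq:lip}
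\end{align}
\end{lemma}
\begin{proof}
By Hall's theorem, two nonnegative vectors with common total $T$ have a coupling with zero diagonal exactly when $\mu_i+\nu_i\le T$ for all $i$. For a diffuse pair this inequality is strict. Subtracting a small constant from all entries of both vectors shows that some coupling is positive at every off-diagonal position. Optimal dual vectors therefore exist. For $\eta>0$, the optimal matrix is $\gamma_{ij}=\mu_i\nu_j\ee^{(\bu_i+\bv_j-c_{ij})/\eta}$ for $i\ne j$. For $\eta=0$, we have $\bu_i+\bv_j\le c_{ij}$ for $i\ne j$, with equality when $\gamma_{ij}>0$.

Let $\alpha=\max_i(\bu_i-a_i)$ and $\beta=\max_j(\bv_j-a_j)$, attained at $i_0$ and $j_0$. Put $\tau=\eta\log8$. Each of the following six sets of pairs $(i,j)$ has $\gamma$-mass at most $1/8$:
\begin{gather*}
 \{j=i_0\},\qquad\{j\ne i_0,\ \bu_{i_0}+\bv_j-c_{i_0j}>\tau\},\qquad\{\bu_i+\bv_j<-\tau\},\\
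 \{i=j_0\},\qquad\{i\ne j_0,\ \bu_i+\bv_{j_0}-c_{ij_0}>\tau\},\qquad\{a_i+a_j>8(\mu a+\nu a)\}.
\end{gather*}
For the middle sets, apply Markov's inequality to the constraints on row $i_0$ and column $j_0$. For the third set, use the formula for $\gamma$ and $c\ge0$. For the last, apply Markov's inequality under $\gamma$. Any pair outside all six sets satisfies
\[
 -\tau\le\bu_i+\bv_j\le a_i+a_j-\alpha-\beta+2\tau.
\]
Thus $\alpha+\beta\le8(\mu a+\nu a)+3\tau$. Shift the vectors so that $\alpha=\beta$. Both are then at most $a+C(1+\mu a+\nu a)$. As in \eqref{eq:env}, $\bu_i\ge-\sum_j\gamma_{ij}\bv_j/\mu_i$, and symmetrically for $\bv$. This proves \eqref{eq:l2}.

The row identities $\sum_{j\ne i}\nu_j\ee^{(\bu_i+\bv_j-c_{ij})/\eta}=1$ do not involve $\mu$, nor do the dual constraints for $\eta=0$. Weak duality gives \eqref{eq:sub}.

Adding $\eta\sum_i\mu_i\log\mu_i+\eta\sum_j\nu_j\log\nu_j$ to $\Psi^\circ$ gives a jointly convex function of $(\mu,\nu)$. On pairs of probability vectors it has subgradient $(\bu+\eta\log\mu,\bv+\eta\log\nu)$, and it is finite near the segment. Integrating its derivative and removing the added terms gives \eqref{eq:int}. Since $\mu_t\ge(1-t)\mu$,
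\begin{equation}\label{eq:seg}
 \|\bu_t\|_\mu\le(1-t)^{-1/2}\|\bu_t\|_{\mu_t},
\end{equation}
and similarly for $\bv_t$. The Cauchy--Schwarz inequality now gives \eqref{eq:lip}.
\end{proof}

\subsection{Passing to an independent mixture sample}
\begin{lemma}\label{le:mix}
Uniformly over permutation-invariant Borel sets $\mathcal A\subset\mathcal Z^n$,
\[
 \Pr\{(Z_1,\dots,Z_n)\in\mathcal A\}\le CH^{\otimes n}(\mathcal A)+o(1).
\]
\end{lemma}
\begin{proof}
Draw $n$ independent points from $H$, with independent labels $D_i$ of success probabilities $\pi(Z_i)$. Conditioning on $\sum_iD_i=m$ gives the pooled two-sample data in random order. Their density with respect to $H^{\otimes n}$ is therefore
\[
 \Pr\Big(\sum_iD_i=m\,\Big|\,Z_1,\dots,Z_n\Big)\Big/\Pr\Big(\sum_iD_i=m\Big).
\]
By Stirling's formula the denominator is at least $C^{-1}m^{-1/2}$. Let $\Sigma=\sum_i\pi(Z_i)\{1-\pi(Z_i)\}$. The conditional characteristic function of $\sum_iD_i$ has modulus at most $\ee^{-\Sigma(1-\cos t)}$. By Fourier inversion the numerator is at most $C\Sigma^{-1/2}$. In the two-sample experiment, $\Sigma/m\ge\tF_1\{1/(1+r)\}$, which has a positive limit in probability. The density is thus bounded on an event whose two-sample probability tends to one.
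\end{proof}

\subsection{Averaging plans over random labels}
The next lemma is the central step. We state it for perturbed marginals as well, for use in Appendix~\ref{app:E}.

\begin{lemma}\label{le:oracle}
Fix probability measures $G_g$ with $F_g/2\le G_g\le3F_g/2$. Let $(u_n,v_n)$ be their normalized potentials at regularization $\eps_n$, and let $B^G$ be their bias function. Define probability vectors
\[
 \mu_i\propto\frac{dG_0}{dH}(Z_i),\qquad \nu_i\propto\frac{dG_1}{dH}(Z_i).
\]
For any effective sizes $k=k_n$,
\[
 \Psi^\circ(\mu,\nu)=\mu u_n+\nu v_n+O_p\{B^G_{\eps_n}(k)+1/k\}.
\]
In particular, $\Psi^\circ(\mu,\nu)\to_p\Psi_\eps(G_0,G_1)$.
\end{lemma}
\begin{proof}
\emph{Step 1: the sampling law.} The remainder is a symmetric function of the pooled sample. By Lemma~\ref{le:mix}, we may assume that the $Z_i$ are i.i.d.\ from $H$. Let $H'$ be the normalization of the measure $\max\{nH,4k(F_0+F_1)\}$. By \eqref{eq:eff}, this measure has mass $n+o(1)$, and
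\[
 n\|H-H'\|_{\rm TV}\to0,\qquad nH'(A_n)\to0.
\]
Off $A_n$, the ratio $dH'/dH$ is constant. We may therefore sample from $H'$ and define $\mu,\nu$ with $H'$ in place of $H$. For large $n$,
\[
 nH'\ge3k(F_0+F_1)\ge2k(G_0+G_1).
\]

\emph{Step 2: random labels.} Independently for each $i$, assign label $g\in\{0,1\}$ with probability
\[
 p_{gi}=\frac{2k}n\,\frac{dG_g}{dH'}(Z_i),
\]
and discard the index otherwise. Step 1 ensures $p_{0i}+p_{1i}\le1$. The number $K_g$ of indices with label $g$ is binomial with mean $2k$, so $\Pr(K_g<k)\le\ee^{-k/4}$. Given the labels, the two labeled groups are independent i.i.d.\ samples from $G_0$ and $G_1$.

Put $S_g=\sum_ip_{gi}$, so that $\mu_i=p_{0i}/S_0$ and $\nu_i=p_{1i}/S_1$. Each $S_g$ has mean $2k$ and variance at most $2k$. We work on the event $S_0,S_1\in[k,3k]$, whose probability tends to one.

Let $\mathcal E=\{K_0,K_1\ge1\}$. Given the pooled sample, its complement has probability at most $2\ee^{-k}$. On $\mathcal E$, let $\mu^*,\nu^*$ be the uniform vectors on the two labeled groups. Write $E^*$ for expectation given the pooled sample and $\mathcal E$, and put $\bar\mu=E^*\mu^*$ and $\bar\nu=E^*\nu^*$. Uniformly in $i\ne j$,
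\begin{equation}\label{eq:incl}
 \frac{\bar\mu_i}{\mu_i},\qquad\frac{\bar\nu_j}{\nu_j},\qquad\frac{E^*(\mu_i^*\nu_j^*)}{\mu_i\nu_j}\qquad\text{are all }1+O(1/k).
\end{equation}
To see this, let $K_g'$ count labels outside $\{i,j\}$, and compute conditionally on the pooled sample. The mean of $\mu_i^*\nu_j^*1_{\mathcal E}$ is $p_{0i}p_{1j}$ times
\[
 E\frac1{(1+K_0')(1+K_1')}=\int_0^1\!\!\int_0^1\prod_{l\ne i,j}(1-sp_{0l}-tp_{1l})\,ds\,dt\le\frac1{(S_0-2)(S_1-2)}.
\]
Jensen's inequality bounds the same expectation below by $1/\{(S_0+1)(S_1+1)\}$. The one-index version of this calculation places the mean of $\mu_i^*1_{\mathcal E}$ between $p_{0i}\{(S_0+1)^{-1}-\ee^{1-k}\}$ and $p_{0i}/(S_0-1)$. This proves \eqref{eq:incl}.

\emph{Step 3: the two bounds.} Let $R^*,W^*$ be the variables of Appendix~\ref{app:C} for the labeled groups. Let $\gamma^*$ be an optimal matrix for $\Psi_{\eps_n}(\mu^*,\nu^*)$, with mass divided equally among tied observations. No index has both labels, so $\bar\gamma=E^*\gamma^*$ is a coupling of $(\bar\mu,\bar\nu)$ with zero diagonal. By \eqref{eq:incl} and the log-sum inequality,
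\[
 \sum_{i\ne j}\bar\gamma_{ij}\log\frac{\bar\gamma_{ij}}{\bar\mu_i\bar\nu_j}
 \le\sum_{i\ne j}\bar\gamma_{ij}\log\frac{\bar\gamma_{ij}}{E^*(\mu_i^*\nu_j^*)}+\frac Ck
 \le E^*\sum_{i\ne j}\gamma^*_{ij}\log\frac{\gamma^*_{ij}}{\mu_i^*\nu_j^*}+\frac Ck.
\]
The cost and the potential terms are linear. Hence $\bar R=\Psi^\circ(\bar\mu,\bar\nu)-\bar\mu u_n-\bar\nu v_n$ satisfies $\bar R\le E^*R^*+C/k$.

If $\eps_n=0$, then $\bar R\ge0$. Otherwise, weak duality and \eqref{eq:incl} give
\[
 \bar R\ge-\eps_n\Big\{\sum_{i\ne j}\bar\mu_i\bar\nu_j\kappa(Z_i,Z_j)-1\Big\}\ge-\eps_n\{(1+C/k)E^*W^*-1\}.
\]
This is where the diagonal constraint is needed, since $W^*$ does not control the terms $\kappa(Z_i,Z_i)$. Combining the bounds, for large $k$ we obtain
\[
 |\bar R|\le2E^*(|R^*|+\eps_n|W^*-1|)+C/k.
\]

\emph{Step 4: averaging over the sample.} Condition on the labels and apply Lemma~\ref{le:np}. Use its bound at size $k$ when $K_0,K_1\ge k$, and at size $1$ otherwise, noting that $B_\eta^G(1)\le G_0a+G_1a$. This gives
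\[
 E\{(|R^*|+\eps_n|W^*-1|)1_{\mathcal E}\}\le C\{B^G_{\eps_n}(k)+1/k+\ee^{-k/4}\}.
\]
Markov's inequality yields $\bar R=O_p\{B^G_{\eps_n}(k)+1/k\}$. By \eqref{eq:env}, the quantities $\mu(a^2+|u_n|)$ and $\nu(a^2+|v_n|)$ are $O_p(1)$. Thus \eqref{eq:lip} and \eqref{eq:incl} let us replace $(\bar\mu,\bar\nu)$ by $(\mu,\nu)$ at a cost $O_p(1/k)$.

The final assertion follows from Lemma~\ref{le:bias}(b), \eqref{eq:mom}, \eqref{eq:env}, and fact 3.
\end{proof}

\section{The fitted tilt and attainment}\label{app:E}
\subsection{Expansion of the fitted weights}
\begin{lemma}\label{le:tilt}
With probability tending to one, $\widehat\theta$ exists and is unique. The error $\widehat t=\widehat\theta-\theta_0$ satisfies $\widehat t=\mathcal I^{-1}U+o_p(m^{-1/2})=O_p(m^{-1/2})$. Regarding $\tF_0,\tF_1$ as weight vectors,
\begin{equation}\label{eq:rel}
 \big\|\widehat\mu/\tF_0-1+\pi\,\widehat t^\top Q\big\|_{\tF_0}+\big\|\widehat\nu/\tF_1-1-(1-\pi)\widehat t^\top Q\big\|_{\tF_1}=o_p(m^{-1/2}).
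\end{equation}
Moreover, $\widehat\mu a^2+\widehat\nu a^2=O_p(1)$ and $\widehat\mu\phi_0+\widehat\nu\phi_1=L_n+o_p(m^{-1/2})$.
\end{lemma}
\begin{proof}
For every fixed $M>0$,
\begin{equation}\label{eq:star}
 \tF_1\{(1+a^2+|Q|^2)(\ee^{M|Q|/\sqrt m}-1)\}\to_p0.
\end{equation}
If $n_0/n_1$ is bounded, this follows from $\max_i|Q(Z_i)|=o_p(\sqrt m)$. Otherwise the mean tends to zero by Assumption~\ref{ass}(iii) and dominated convergence.

We have $\dot\ell_n(\theta_0)=mU$, and $U=O_p(m^{-1/2})$ by \eqref{eq:mom}. Also
\[
 -m^{-1}\ddot\ell_n(\theta_0)=\tF_1\{(1-\pi)QQ^\top\}=\mathcal I+o_p(1).
\]
Moving to $\theta_0+t$ multiplies the $i$th Hessian term by a factor between $\ee^{-|t^\top Q(Z_i)|}$ and $\ee^{|t^\top Q(Z_i)|}$. By \eqref{eq:star}, uniformly for bounded $\tau$,
\[
 \ell_n(\theta_0+\tau/\sqrt m)-\ell_n(\theta_0)=\sqrt m\,\tau^\top U-\tau^\top\mathcal I\tau/2+o_p(1).
\]
Concavity and the uniform positivity of $\mathcal I$ give the assertions about $\widehat t$.

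Put $x=\widehat t^\top Q$ and $y=(\ee^x-1)/\{1+\pi(\ee^x-1)\}$. Then $\widehat\mu/\tF_0=1-\pi y$ and $\widehat\nu/\tF_1=1+(1-\pi)y$. Since $y$ lies between $1-\ee^{-x}$ and $\ee^x-1$,
\[
 |y|\le\ee^{|x|}-1,\qquad |y-x|^2\le x^2(\ee^{2|x|}-1).
\]
Also $\pi\tF_0\le\tF_1$. Together with \eqref{eq:star}, these bounds prove \eqref{eq:rel} and the claim about $a^2$. Finally, \eqref{eq:rel} and the Cauchy--Schwarz inequality give
\[
 \widehat\mu\phi_0+\widehat\nu\phi_1=\tF_0\phi_0+\tF_1\phi_1+\widehat t^\top[\tF_1\{(1-\pi)Q\phi_1\}-\tF_0(\pi Q\phi_0)]+o_p(m^{-1/2}).
\]
By \eqref{eq:b}, the bracket is $\mathcal Ib^\star+o_p(1)$. Now use \eqref{eq:L}.
\end{proof}

\subsection{Linearity in the fitted weights}
From now on, $\mu,\nu$ are the normalizations of $\tF_0,\tF_1$. The next lemma obtains a first-order expansion from consistency and convexity. It needs no rate for the fitted potentials.

\begin{lemma}\label{le:stab}
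$\Psi^\circ(\widehat\mu,\widehat\nu)-\Psi^\circ(\mu,\nu)=(\widehat\mu-\mu)\phi_0+(\widehat\nu-\nu)\phi_1+o_p(m^{-1/2})$.
\end{lemma}
\begin{proof}
It suffices to argue along subsequences on which $\rho_1$ converges. Then $\pi$ has a pointwise limit $\pi_\infty$. All pairs below are diffuse with probability tending to one.

Write $\widehat\mu=\mu(1+\xi)$. By \eqref{eq:rel} and $\tF_01=1+O_p(m^{-1/2})$, there is a random vector $w=O_p(1)$ such that
\begin{equation}\label{eq:xi}
 \|\sqrt m\,\xi-w^\top h_0\|_\mu\to_p0,
\end{equation}
where $h_0=(1,\pi_\infty Q^\top)^\top$. Since $\mu\xi=0$, we have $w^\top E_0h_0\to_p0$. We may therefore center $h_0$ under $F_0$. The analogous statement holds for $\widehat\nu$.

Apply Lemma~\ref{le:fin} to the segment from $(\mu,\nu)$ to $(\widehat\mu,\widehat\nu)$. It gives $\sup_t\|\bu_t\|_{\mu_t}=O_p(1)$. We claim that, for each $h\in L^2(F_0)$ with $E_0h=0$,
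\begin{equation}\label{eq:weak}
 \sup_{0\le t<1}\sqrt{1-t}\;|\mu\{(\bu_t-\phi_0)h\}|\to_p0.
\end{equation}
By \eqref{eq:seg} and $L^2$ approximation, we may take $h$ bounded. Put $h_t=h-\mu_th$, and note that $\sup_t|\mu_th|\to_p0$. For fixed $\delta$ with $|\delta|\,\|h\|_\infty\le1/4$, inequality \eqref{eq:sub} gives
\[
 \delta\,\mu_t(\bu_th_t)\le\Psi^\circ((1+\delta h_t)\mu_t,\nu_t)-\Psi^\circ(\mu_t,\nu_t).
\]
By \eqref{eq:lip}, each term on the right is within $o_p(1)$, uniformly in $t$, of the value in Lemma~\ref{le:oracle} for the corresponding pair $((1+\delta h)F_0,F_1)$ or $(F_0,F_1)$. The right side thus converges in probability, uniformly in $t$, to $\Psi_\eps((1+\delta h)F_0,F_1)-\Psi_\eps$. Use both signs of $\delta$, let $\delta\to0$, and apply Lemma~\ref{le:pop}(b). We obtain
\[
 \sup_t|\mu_t(\bu_th_t)-E_0(\phi_0h)|\to_p0.
\]
Also $\mu(\phi_0h)\to_pE_0(\phi_0h)$, and
\[
 |\mu_t(\bu_th_t)-\mu(\bu_th)|\le|\mu_th|\,\|\bu_t\|_{\mu_t}+\|h\|_\infty\|\xi\|_\mu\|\bu_t\|_\mu.
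\]
With \eqref{eq:seg}, this proves \eqref{eq:weak}.

Equations \eqref{eq:xi}, \eqref{eq:weak} and \eqref{eq:seg} show that
\[
 \sup_{t<1}\sqrt{1-t}\;|(\widehat\mu-\mu)(\bu_t-\phi_0)|=o_p(m^{-1/2}).
\]
The same argument applies to $(\widehat\nu-\nu)(\bv_t-\phi_1)$. Since $(1-t)^{-1/2}$ is integrable, \eqref{eq:int} completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:main} and~\ref{th:inf}}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Lemma~\ref{le:oracle} with $G_g=F_g$. The centered versions of $u_n,v_n$ converge to $\phi_0,\phi_1$ in $L^2$. By \eqref{eq:mom} and $k_n\ge\lfloor m/4\rfloor$,
\[
 \Psi^\circ(\mu,\nu)=\Psi_{\eps_n}+\mu\phi_0+\nu\phi_1+O_p\{B_{\eps_n}(k_n)\}+o_p(m^{-1/2}).
\]
Lemmas~\ref{le:stab} and~\ref{le:tilt} now give \eqref{eq:main}.

The variable $\sqrt mL_n$ is a centered sum of independent terms with variance $\rho_1\VD$. By \eqref{eq:L}, $L_n$ is a bounded linear combination of finitely many sums $\sum_iw_if(Z_i)$. In each sum, $f\in L^2(F_g)$ is fixed, $0\le w_i\le1/m$, and the measure $\sum_iw_i\delta_{Z_i}$ has mean $F_g$. Its Lindeberg sum at level $\delta$ is at most $E_g(f^2;\,|f|>\delta\sqrt m)\to0$. This gives the normal limit.

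Consider local submodels with step $m^{-1/2}$ that are contiguous to the true law. By Le Cam's third lemma and the gradient identities in Appendix~\ref{app:B}, the limit of $\sqrt mL_n$ is shifted by $\sum_gE_g(\phi_gs_g)$. By Lemma~\ref{le:pop}(c), the scaled target has the same shift. The estimator is therefore regular, and it is efficient by Theorem~\ref{th:bound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:inf}]
The integers $\lfloor k_n/J\rfloor$ are effective sizes for each block, and the sampling fractions are unchanged. By \eqref{eq:main} and monotonicity of the bias, the full and block estimators equal $\Psi_{\eps_n}$ plus their linear terms, up to $o_p(m^{-1/2})$. The $J$ block linear terms are i.i.d.\ and asymptotically normal, and their average is $L_n$. The continuous mapping theorem gives the result.
\end{proof}

\section{Applications and counterexamples}\label{app:F}
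We use the following continuity bound for entropy \citep[Theorem~17.3.3]{cover2006}. If two $n\times n$ couplings of the same vectors have $\ell^1$ distance at most $t\le1/2$, then their KL terms differ by at most
\begin{equation}\label{eq:ent}
 t\log(n^2/t).
\end{equation}

\subsection{Proof of Corollary~\ref{cor}}
\paragraph{Cases (a)--(c).}
Take $k_n=\lfloor m/4\rfloor$. Case (a) is Lemma~\ref{le:bias}(c). For the quadratic cost, fixed $\eps>0$, and sub-Gaussian marginals, \citet{delbarrio2023} prove the two-sample central limit theorem required in (a). This gives (b). Case (c) follows from Lemma~\ref{le:bias}(a).

\paragraph{Case (d).}
Extend potentials to a ball containing the support by the Schr\"odinger equations, or by $c$-transforms if $\eta=0$. For each such potential $u$, the function $\|x\|^2/2-u(x)$ is convex, with a Lipschitz constant that depends only on the ball. Let $\widehat u$ be the first potential of $(P_{0k},P_{1k})$, and let $\check v$ be the second potential of $(F_0,P_{1k})$. Feasibility, applied to one marginal at a time, gives
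\begin{equation}\label{eq:emp}
 B_\eta(k)\le E(P_{0k}-F_0)\widehat u+E(P_{1k}-F_1)\check v.
\end{equation}
Modulo constants, these potentials form a class with uniform metric entropy $O(\delta^{-d/2})$ \citep{bronshtein1976}. The expected supremum of the empirical error over this class is $O(k^{-1/2}\log k)$ for $d=4$ and $O(k^{-2/d})$ for $d\ge5$ \citep{chizat2020}. The third choice in \eqref{eq:choices} finishes these cases.

For $d\le3$ the class is Donsker, and the scaled suprema have bounded second moments. Let $k\to\infty$ and $\eta\to0$. After a shift by constants, the potentials of either pair are uniformly bounded and equicontinuous. Any uniform limit point $(u,v)$ satisfies $u\oplus v\le c$ on the support. Otherwise the exponential density would diverge on a product of neighborhoods whose mass stays bounded below. The limit has dual value at least $\Psi_0$, since $\Psi_\eta\ge\Psi_0$ and $\Psi_0$ is weakly continuous here. By uniqueness, $\widehat u$ and $\check v$ converge in $L^2$, modulo constants, to $\phi_0$ and $\phi_1$. Subtracting these fixed functions does not change the expectations in \eqref{eq:emp}. Asymptotic equicontinuity and uniform integrability then give $B_\eta(k)=o(k^{-1/2})$.

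\paragraph{Case (e).}
In the proof of Lemma~\ref{le:pop}(a), use a $W_2$-optimal coupling of $X$ and $X'$. The cost changes by at most $\|X-X'\|(\|X\|+\|X'\|+2\|Y\|)/2$. Therefore
\[
 B_\eta(k)\le C\sum_g\{EW_2^2(P_{gk},F_g)\}^{1/2}.
\]
Theorem~1 of \citet{fournier2015}, applied with moments of order $7/2$, gives $EW_2^2(P_{gk},F_g)\le Ck^{-2/\max(d,5)}$. Use the second choice in \eqref{eq:choices}. In all five cases the estimates also apply to $\lfloor k_n/J\rfloor$.

\paragraph{The original estimator in case (b).}
With probability tending to one, the sample lies in a ball of radius $C\sqrt{\log n}$. Partition the ball into $O(\log^{d/2}n)$ cells of diameter at most $\sqrt\eps$. Let $\gamma$ be the optimal matrix without the diagonal constraint. For $Z_i,Z_j$ in one cell, its exponential form gives
\[
 \gamma_{ii}\gamma_{jj}=\gamma_{ij}\gamma_{ji}\,\ee^{\|Z_i-Z_j\|^2/\eps}\le(\gamma_{ij}+\gamma_{ji})^2.
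\]
Choose $i$ with the largest diagonal entry in the cell. Then $\gamma_{jj}\le\gamma_{ij}+\gamma_{ji}$, so the diagonal mass in the cell is at most $\widehat\mu_i+\widehat\nu_i\le1/m$.

Delete the diagonal and multiply the other entries by $1-1/m$. The missing marginals have total mass at least $1/m$, so Hall's condition allows a completion with zero diagonal. The resulting coupling is at $\ell^1$ distance $O(m^{-1}\log^{d/2}n)$ from $\gamma$. All costs are $O(\log n)$. By \eqref{eq:ent},
\[
 0\le\hP^\circ-\hP^{\rm DRM}=O_p(m^{-1}\log^{1+d/2}n)=o_p(m^{-1/2}).\qquad\qed
\]

\subsection{Proof of Proposition~\ref{pr:sharp}}
Both densities are positive on the cube, so the Kantorovich potentials are unique. Sufficiency follows from Corollary~\ref{cor}(d).

For necessity we use the standard nearest-neighbor bound; compare \citet{manole2024}. The optimal map $T$ acts on the first coordinate by an increasing bi-Lipschitz bijection and fixes the others. The conjugate Brenier potential is therefore strongly convex, and $c(x,y)-u(x)-v(y)\ge C^{-1}\|y-T(x)\|^2$ on the cube. It follows that
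\[
 \hP^\circ-\Psi_0-\widehat\mu\phi_0-\widehat\nu\phi_1\ge C^{-1}\sum_i\widehat\mu_i\min_{j\ne i}\|Z_j-T(Z_i)\|^2.
\]
The densities are bounded, so $\min_{j\ne i}\|Z_j-T(Z_i)\|<\delta n^{-1/d}$ has probability at most $C\delta^d$. For small fixed $\delta$, at least half of the indices avoid this event with probability at least $3/4$. Also $\min_i\widehat\mu_i\ge1/(Cn)$ with probability tending to one. The right side is thus at least a constant multiple of $n^{-2/d}$ with probability bounded away from zero. By Lemma~\ref{le:tilt}, the expansion forces $n^{-2/d}=o(m^{-1/2})$.

For NP-EOT, the same argument uses the nearest of the $m$ target observations. Its remainder is at least a constant multiple of $m^{-2/d}$ with probability at least $3/4$. Its linear term is $O_p(m^{-1/2})=o_p(m^{-2/d})$.\qed

\subsection{Proof of Proposition~\ref{pr:fail}}
Index an orthonormal basis by $\mathbf e_{l,j}$, with $l\ge1$ and $1\le j\le2^{l^2}$. Let $F_0=F_1$ be the law of $\sqrt{2l}\,\mathbf e_{l,j}$, where the level $l$ has probability proportional to $l^{-6}$ and $j$ is uniform given $l$. Let $q(x)=\|x\|^2/2$, which is the level of $x$. Assumption~\ref{ass} holds with $a=2q$. Distinct support points satisfy $c(x,y)=q(x)+q(y)$.

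\paragraph{The bias of NP-EOT.}
Let $c^T\ge c$ agree with $c$, except that $c^T(x,x)=2q(x)$ at levels above $T$. On the support, $c^T-q\oplus q+2T$ takes values in $[0,2T]$. Separable terms do not affect the bias, so Lemma~\ref{le:bias}(a) bounds the bias for $c^T$ by $\ee^{10T}/k$.

By \eqref{eq:env}, $\kappa(x,x)\le C\ee^{4l}$ at level $l$. The optimal population plan for $c$ therefore gives mass at most $C\ee^{4l}2^{-l^2}$ to pairs $(x,x)$ at that level. Using this plan for $c^T$, we obtain
\[
 B_1(k)\le\ee^{10T}/k+C\sum_{l>T}l\,\ee^{4l}2^{-l^2}.
\]
The choice $T=(\log k)^{2/3}$ gives $B_1(k)\le k^{-1+o(1)}$. By Theorem~\ref{th:main}, $\hP^\circ-\Psi_1=O_p(n^{-1/2})$.

\paragraph{The saving from self-matching.}
Let $I=\{i:q(Z_i)>13\log n\}$ and $\Delta=|I|/(2n)$. With probability tending to one, $\Delta$ is of exact order $(\log n)^{-5}$. No value at these levels occurs twice, with probability at least $1-n^2\sum_{l>13\log n}2^{-l^2}\to1$. Moreover, $\max_i|\widehat t^\top Q(Z_i)|\to_p0$, so all fitted weights exceed $1/(2n)$ with probability tending to one.

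Start from the optimal off-diagonal matrix. Remove all entries in the rows and columns indexed by $I$. Their total mass is at most $|I|/m=4\Delta$. Place mass $1/(2n)$ at $(i,i)$ for each $i\in I$, and complete the marginals in any way.

Every removed entry has cost $q(Z_i)+q(Z_j)$. Every added entry has at most this cost, and the new diagonal entries have cost zero. The transport term therefore falls by at least $26\Delta\log n$. By \eqref{eq:ent}, the KL term rises by at most $8\Delta\log\{n^2/(8\Delta)\}\le24\Delta\log n$. Merging tied observations can only reduce the KL term. Hence
\[
 \hP^{\rm DRM}\le\hP^\circ-2\Delta\log n,
\]
which proves the proposition.\qed

\end{document}
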